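\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\widetilde D}
\newcommand{\tG}{\widetilde G}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Error Exponents and Uniform Recovery Thresholds for\\
Thresholding Pursuit with and without a Descent Check}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding pursuit alternates support selection with restricted least
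squares. The ITP-C method of Wu, Dong, and Yin accepts the least-squares step
only if it lowers an $\ell_{1-2}$ objective. We determine exactly what this
descent check is worth. Let an $s$-sparse vector in $\R^n$ be observed through
$m\sim2cs\log(n/s)$ noiseless Gaussian measurements, where $s\to\infty$,
$n/s\to\infty$, and $c>1$, and write the failure probability as $(n/s)^{-Es}$.
With the check, ITP-C attains every exponent $E<c\log c-c+1$. We prove
unconditionally that no decoder using $(1-\delta)s$ products with $A^\top$ and
$s(n/s)^{o(1)}$ products with $A$ does better. Without the check, the exponent
for recovery with $O(s)$ columns drops by exactly $(\sqrt c-1)^2$, and the same
holds for orthogonal matching pursuit. In particular, the sharp threshold for
orthogonal matching pursuit to recover all $s$-sparse vectors in $O(s)$
iterations is $6.67\ldots\,s\log(n/s)$ measurements. With the check,
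$(2e+\eps)s\log(n/s)$ suffice.
\end{abstract}

\section{Introduction}

The basic task of compressed sensing is to find an $s$-sparse vector
$x^*\in\R^n$ from
\begin{equation}
b=Ax^*,\qquad A\in\R^{m\times n},\quad m\ll n .
\end{equation}
We take the entries of $A$ to be independent $\mathcal N(0,1/m)$ variables and
work in the regime
\begin{equation}\label{eq:regime}
s\to\infty,\qquad L:=\log(n/s)\to\infty,\qquad \frac{m}{2sL}\to c\in(1,\infty).
\end{equation}
A method attains the \emph{error exponent} $E$ if it fails on each fixed signal
with probability at most $e^{-EsL}$. It achieves \emph{uniform recovery} if,
with probability tending to one, a single matrix serves all $s$-sparse signals.

Both notions are well understood for $\ell_1$ minimization. Donoho and Tanner
\cite{DT} showed that it recovers a fixed signal when $c>1$ and all signals when
$c>e$. Stojnic \cite{Stojnic} studied its large deviations when $s$, $m$, and
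$n$ are proportional.

Much less is known for methods built on least-squares refitting. Orthogonal
matching pursuit (OMP) recovers a fixed signal from $O(s\log n)$ measurements
\cite{TG,FR}. Zhang \cite{Zhang} proved that it recovers all signals in $O(s)$
iterations under a restricted isometry property (RIP); see also \cite{CDD}. RIP
arguments give sufficient conditions only, and for greedy methods the resulting
constants are very large \cite{BCTT}. To our knowledge, neither the uniform
threshold nor the error exponent of OMP has been determined.

The nonconvex penalty $\|x\|_1-\|x\|_2$ \cite{YLHX} has an explicit proximal
mapping \cite{LY}, and iterative thresholding with continuation for this
penalty has RIP guarantees \cite{HWY}. Wu, Dong, and Yin \cite{WDY} added a
restricted least-squares step, to be accepted only when it lowers the current
objective. They proved that the resulting method, ITP-C, converges to a critical
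point, and that it identifies the support once an iterate is near the signal. In
their analysis and ablation study, the descent check serves to keep the
objective monotone. This leaves open how many measurements ITP-C needs from a
zero start, whether the check affects that number, and whether another method of
similar cost could do better.

We answer these questions in the regime \eqref{eq:regime}. Put
\begin{equation}\label{eq:exponents}
E_1(c)=c\log c-c+1,\qquad E_0(c)=E_1(c)-(\sqrt c-1)^2 .
\end{equation}
Both functions increase from $0$ at $c=1$. We have $E_1(e)=1$, and $E_0(c_*)=1$
at $c_*=3.335\ldots$. With the check, ITP-C attains every exponent below
$E_1(c)$ in logarithmically many iterations, and it achieves uniform recovery
for $c>e$ (Theorem~\ref{thm:checked}). For ITP-C without the check, and for OMP,
the exponent of recovery with $O(s)$ columns is exactly $E_0(c)$ and the uniform
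threshold is exactly $c_*$ (Theorems~\ref{thm:greedy} and~\ref{thm:failure}).
Thus, for $e<c<c_*$, removing the check destroys uniform recovery with $O(s)$
columns. Finally, no decoder with fewer than $(1-\delta)s$ products with
$A^\top$ and $s(n/s)^{o(1)}$ products with $A$ exceeds $E_1(c)$, whatever
penalty or second-order correction it uses (Theorem~\ref{thm:optimal}).

The function $E_1$ is implicit in the face counts of \cite{DT}. What is new
about it here is its attainment by ITP-C and its optimality. Earlier evidence of
computational barriers in sparse regression concerns typical instances, for
low-degree polynomials \cite{FP} or a bounded number of first-order steps
\cite{CMW}. Our query model is that of \cite{SER,BHSW}. The results on pursuit
methods rest on a log-determinant inequality for sparse Gram matrices, which
takes the place of the RIP and loses no constant.

Section~\ref{sec:prelim} proves this inequality and recalls the algorithms.
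Sections~\ref{sec:checked} and~\ref{sec:unchecked} treat recovery with and
without the check. Section~\ref{sec:optimal} proves optimality, and
Section~\ref{sec:conclusion} states the limits of the results.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $a_j$ for the columns
of $A$, and $\Sigma_s$ for the $s$-sparse vectors. For an index set $U$, $\R^U$
is the space of vectors supported in $U$, $z_U$ is the restriction of $z$ to
$U$, and $G_U=A_U^\top A_U$. The orthogonal projector onto a subspace $X$ is
$P_X$. The letter $S$ denotes a set of $s$ indices containing $\supp x^*$. We
assume $x^*\ne0$, and $x_{\min}$ is its smallest nonzero magnitude. All
statements are for large $n$. Note that $s\log L=o(m)$.

Let $\varphi(y)=y-1-\log y$. For a positive semidefinite matrix $G$, let $D(G)$
be the sum of $\varphi$ over its eigenvalues. For a positive definite block
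matrix, the Schur determinant formula gives
\begin{equation}\label{eq:chain}
\begin{split}
D(G)&=D(G_{11})+\tr(G_{21}G_{11}^{-1}G_{12})+D(G_{22}-G_{21}G_{11}^{-1}G_{12})\\
&\ge D(G_{11})+\frac{\|G_{21}z\|^2}{z^\top G_{11}z}\qquad(z\neq0).
\end{split}
\end{equation}
For a subspace $W\subset\R^n$, let $D(W)$ be the value of $D$ at the compression
of $A^\top A$ to $W$.

\begin{definition}
Let $\omega_n\to\infty$ be integers. The matrix $A$ \emph{has budget $E$ at $S$}
if
\begin{equation}\label{eq:budget}
cD(W)\le E+|U\setminus S|/s+1/\omega_n
\end{equation}
whenever $U\supset S$, $|U|\le\omega_ns$, $W\subset\R^U$, and
$\dim W\le\omega_n$.
\end{definition}

The $o(1)$ terms that we deduce from \eqref{eq:budget} are uniform in $A$, $S$,
and $x^*$.

\begin{lemma}\label{lem:budget}
For every $E>0$ and every sequence $\delta_n\to0$, one can choose $\omega_n$ so
that $A$ has budget $E$ at a given $S$ with probability at least
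$1-e^{-(E+\delta_n)sL}$. In particular, with probability tending to one, $A$ has
budget $1$ at every $S$.
\end{lemma}

\begin{proof}
Fix an integer $\omega$. The bound $\PP(\|A_U\|>2+t)\le e^{-mt^2/2}$, valid for
$|U|\le m$, gives a constant $C$ such that $\|A_U\|\le C$ for all
$|U|\le\omega s$, except with probability $e^{-(E+1)sL}$.

In a fixed orthonormal frame of $d\le\omega$ vectors, the compression of
$A^\top A$ is the empirical covariance of $m$ standard Gaussian vectors in
$\R^d$. Its rate function in Cram\'er's theorem is $D/2$. Hence
$\PP(D\ge t)\le e^{-mt/2+o(m)}$, uniformly for bounded $t$.

The function $\min\{cD,E+\omega+1\}$ is uniformly continuous on positive
semidefinite $d\times d$ matrices of norm at most $C^2$. At the price of
$1/(4\omega)$ in $cD$, it therefore suffices to test a net of $e^{O(s)}$ frames
in each $\R^U$. At most $e^{fL+s}$ sets $U\supset S$ have $|U\setminus S|=f$. By
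a union bound, \eqref{eq:budget} with $\omega_n=\omega$ fails with probability at
most $e^{-(E+1/(2\omega))sL}$. Now let $\omega$ grow slowly. For the last
assertion take $\delta_n=2/L$ and use $\binom ns\le e^{sL+s}$.
\end{proof}

We use the budget through four consequences.

\begin{lemma}\label{lem:conseq}
Let $A$ have budget $E$ at $S$, let $K$ be fixed, and let $U\supset S$ with
$|U|\le Ks$.
\begin{itemize}
\item[(i)] The eigenvalues of $G_U$ lie in $[\mu,1/\mu]$, where
$\mu=\mu(c,E,K)\in(0,1)$.
\item[(ii)] If $0\ne z\in\R^U$ and $w=Az$, then
\[
c\Big(\frac{\|A_U^\top w\|^2}{\|w\|^2}-1-\log\frac{\|w\|^2}{\|z\|^2}\Big)
\le E+\frac{|U\setminus S|}{s}+o(1).
\]
\item[(iii)] For $0<c'<c$ there is $K_1=K_1(c,c',E)$ such that every $w$ with
$\|w\|^2\le c's$ satisfies $|a_j^\top w|\ge1$ for at most $K_1s$ indices $j$.
\item[(iv)] There is a positive definite $\tG_U$ with $\|\tG_U-G_U\|=o(1)$ and
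$cD(\tG_U)\le E+|U\setminus S|/s+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $W$ spanned by an eigenvector. For (ii), take
$W=\operatorname{span}\{z,G_Uz\}$ and put $y=\|w\|^2/\|z\|^2$. Then
\eqref{eq:chain} gives $D(W)\ge\varphi(y)+(\|G_Uz\|^2/\|z\|^2-y^2)/y$, which is
the expression in parentheses.

For (iii), a set of $\lceil K_1s\rceil$ such indices would produce an eigenvalue
of at least $K_1/c'$. For $K_1\ge c'$ this forces
$c\varphi(K_1/c')\le E+K_1+1$, which is false for large $K_1$.

For (iv), choose $\zeta_n\to0$ with $\omega_n\varphi(1+\zeta_n)\to\infty$. By
\eqref{eq:budget}, fewer than $\omega_n$ eigenvalues of $G_U$ lie outside
$(1-\zeta_n,1+\zeta_n)$. Apply \eqref{eq:budget} to the span of their
eigenvectors, and replace all other eigenvalues by $1$.
\end{proof}

The next lemma shows that the value $c$ in (iii) is sharp. It is a form of
Gluskin's inradius estimate for Gaussian polytopes \cite{Gluskin}.

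\begin{lemma}\label{lem:floor}
There is $\zeta_n\to0$ such that, with probability at least $1-e^{-m/\zeta_n}$,
every $r\in\R^m$ satisfies $|a_j^\top r|^2\ge(1-\zeta_n)\|r\|^2/(cs)$ for at
least $m$ indices $j$.
\end{lemma}

\begin{proof}
Fix $\zeta\in(0,1)$. For a fixed unit vector $r$, the number of $j$ with
$|a_j^\top r|^2\ge(1-\zeta/2)/(cs)$ is binomial with mean
$M\ge se^{\zeta L/3}$. It is below $M/2$ with probability at most $e^{-M/8}$.
Take a union bound over an $e^{-L}$-net of the sphere, which has $e^{O(sL^2)}$
points. Except with probability $e^{-n/2}$, we have
$\|A\|\le3\sqrt{n/m}\le e^{L/2}$. Moving $r$ by $e^{-L}$ then moves $A^\top r$
by at most $e^{-L/2}$, so only $o(s)$ of these squared correlations fall below
$(1-\zeta)/(cs)$. This proves the claim for fixed $\zeta$. Let $\zeta$ decrease
slowly.
\end{proof}

\subsection{The ITP-C algorithm and its greedy relatives}

ITP-C \cite{WDY} has a step size $v>0$ and a decay factor $\gamma\in(0,1)$. We
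start it from $x^0=0$ with $\lambda_k=\gamma^{k+1}\|A^\top b\|_\infty$. Let
\[
F_k(x)=\tfrac12\|Ax-b\|^2+\lambda_k(\|x\|_1-\|x\|),\qquad
z^k=x^k+vA^\top(b-Ax^k),\qquad p^k=\mathcal S_{v\lambda_k}(z^k),
\]
where $\mathcal S$ is soft thresholding. The proximal candidate is
$h^{k+1}=(1+v\lambda_k/\|p^k\|)p^k$ if $p^k\ne0$. Otherwise it keeps one largest
entry of $z^k$. In both cases
\begin{equation}\label{eq:hp}
\|h^{k+1}-p^k\|\le v\lambda_k,\qquad \|h^{k+1}\|_0\le\max\{1,\|p^k\|_0\}.
\end{equation}
If the active set $\supp h^{k+1}$ has fewer than $m$ elements, the pursuit
candidate $x_p^{k+1}$ is the least-squares solution on it. Otherwise
$x_p^{k+1}=h^{k+1}$. The descent check sets $x^{k+1}=x_p^{k+1}$ if
$F_k(x_p^{k+1})<F_k(h^{k+1})$, and $x^{k+1}=h^{k+1}$ if not. We stop and return
$x_p^{k+1}$ as soon as $Ax_p^{k+1}=b$.

We take $v$ to be a small constant. The restriction $v<\|A\|^{-2}\approx m/n$ of
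\cite{WDY} is not needed, because the iterates will stay sparse.

We call \emph{ITP-U} the unchecked variant of \cite[Section~5.1]{WDY}, which
always sets $x^{k+1}=x_p^{k+1}$. It is close to stagewise OMP \cite{StOMP}. OMP
itself adds one index maximizing $|a_j^\top r|$, where $r$ is the current
residual, and then solves least squares on the active set. Either method
\emph{recovers $x^*$ with $Ks$ columns} if it reaches $x^*$ while the union of
its active sets has at most $Ks$ elements. For OMP this means recovery within
$Ks$ iterations.

\section{Recovery with the descent check}\label{sec:checked}

We compare ITP-C with the Lasso path. Let $\hat x_\lambda$ minimize
$\Phi_\lambda(x)=\frac12\|Ax-b\|^2+\lambda\|x\|_1$. The optimality condition
gives
\begin{equation}\label{eq:gap}
g_\lambda(x):=\Phi_\lambda(x)-\Phi_\lambda(\hat x_\lambda)
\ge\tfrac12\|A(x-\hat x_\lambda)\|^2 .
\end{equation}
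Since $E_1(c)=c\varphi(1/c)$, for each $E<E_1(c)$ there is $\Lambda\in(1,c)$
with $c\varphi(1/\Lambda)>E$.

\begin{lemma}\label{lem:lasso}
If $A$ has budget $E$ at $S$, then
$\|b-A\hat x_\lambda\|^2<\Lambda\lambda^2s$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
The vector $w=(b-A\hat x_\lambda)/\lambda$ is the projection of $b/\lambda$ onto
$\{w:\|A^\top w\|_\infty\le1\}$. It is continuous in $\lambda$ and tends to $0$
as $\lambda\to\infty$. It thus suffices to exclude $\|w\|^2=\Lambda s$.

Assume equality. By Lemma~\ref{lem:conseq}(iii), $U=S\cup\supp\hat x_\lambda$
has $O(s)$ elements. Put $z=(x^*-\hat x_\lambda)/\lambda$,
$f=|U\setminus S|/s$, and $t=\|A_S^\top w\|^2/s\le1$. For $j\in U\setminus S$ we
have $a_j^\top w=-\operatorname{sign}z_j$. Hence
\[
\Lambda s=\langle A^\top w,z\rangle\le\sqrt{ts}\,\|z\|,
\qquad\text{so}\qquad \|w\|^2/\|z\|^2\le t/\Lambda .
\]
Lemma~\ref{lem:conseq}(ii) now gives
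$c\varphi(t/\Lambda)+cf/\Lambda\le E+f+o(1)$. This is impossible, because
$c>\Lambda$ and $\varphi(t/\Lambda)\ge\varphi(1/\Lambda)$.
\end{proof}

We next show that the check keeps the iterates near this path. The idea of
bounding the support of a proximal iterate by its objective gap comes from Xiao
and Zhang \cite{XZ}.

\begin{theorem}\label{thm:checked}
Let $0<E<E_1(c)$. For every sufficiently small fixed $v>0$ there is $\gamma_0<1$
such that the following holds for each fixed $\gamma\in[\gamma_0,1)$. For every
$x^*\in\Sigma_s$, with probability at least $1-e^{-EsL}$, ITP-C returns $x^*$
after $O(\log(s\|x^*\|/x_{\min}))$ iterations, and each active set has $O(s)$
elements. If $c>e$, the parameters for $E=1$ give this conclusion for all
$x^*\in\Sigma_s$ simultaneously, with probability tending to one.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:budget} we may assume that $A$ has budget $E$ at $S$. Choose
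$\eta\in(0,1)$ with $c'=(\sqrt\Lambda+\eta)^2/(1-\eta)^2<c$. Take $K_1$ from
Lemma~\ref{lem:conseq}(iii), and take $\mu$ for $K=3K_1+3$. Every
$\hat x_\lambda$ is $K_1s$-sparse. Let $v\le\mu$ and $\theta=v\eta^2/2$. We prove
by induction that
\begin{equation}\label{eq:invariant}
\|x^k\|_0\le(K_1+1)s,\qquad g_{\lambda_k}(x^k)\le\theta\lambda_k^2s .
\end{equation}
Assume this at step $k$, and write $x,\lambda,p,h,x_p$ for
$x^k,\lambda_k,p^k,h^{k+1},x_p^{k+1}$.

By \eqref{eq:gap} and Lemma~\ref{lem:lasso}, the residual $r=b-Ax$ has norm at
most $(\sqrt\Lambda+\eta)\lambda\sqrt s$. So
$J=\{j:|a_j^\top r|\ge(1-\eta)\lambda\}$ has at most $K_1s$ elements, and
$\supp p\subset\supp x\cup J$. Consequently $\|A(p-x)\|^2\le\|p-x\|^2/v$, and
the usual proximal-gradient inequalities hold:
\[
\Phi_\lambda(p)\le\Phi_\lambda(x)-\frac{\|p-x\|^2}{2v},\qquad
\Phi_\lambda(p)\le\Phi_\lambda(u)+\frac{\|u-x\|^2}{2v}\quad\text{for all }u .
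\]
Each $j\in\supp p\setminus J$ has $|p_j-x_j|\ge v\eta\lambda$. By the first
inequality there are at most $2\theta s/(v\eta^2)=s$ such indices. Thus $p$,
$h$, and $x_p$ are $(K_1+1)s$-sparse. In the second inequality take
$u=x+\frac{\mu v}2(\hat x_\lambda-x)$. Since
$\|x-\hat x_\lambda\|^2\le2g_\lambda(x)/\mu$, we obtain
$g_\lambda(p)\le(1-\mu v/4)g_\lambda(x)$.

By \eqref{eq:hp} and sparsity, $\|b-Ah\|=O(\lambda\sqrt s)$ and
$g_\lambda(h)\le g_\lambda(p)+O(\lambda^2\sqrt s)$. If $x_p$ is accepted, the
descent check gives
\[
g_\lambda(x_p)-g_\lambda(h)\le\lambda\|x_p-h\|
\le\lambda\mu^{-1/2}\|b-Ah\|=O(\lambda^2\sqrt s).
\]
In either case $g_\lambda(x^{k+1})\le((1-\mu v/4)\theta+o(1))\lambda^2s$.

Both $x^{k+1}$ and $\hat x_{\gamma\lambda}$ are $O(s)$-sparse with residual
$O(\lambda\sqrt s)$. Therefore
\[
g_{\gamma\lambda}(x^{k+1})-g_\lambda(x^{k+1})
\le(1-\gamma)\lambda\|x^{k+1}-\hat x_{\gamma\lambda}\|_1
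\le C(1-\gamma)\lambda^2s,
\]
with $C$ independent of $\gamma$. For $\gamma$ near $1$ we have
$(1-\mu v/4)\theta+C(1-\gamma)<\gamma^2\theta$, and the induction closes. The
same estimate gives the case $k=0$, since $0$ minimizes
$\Phi_{\lambda_0/\gamma}$.

Finally, $\|h^{k+1}-x^*\|=O(\lambda_k\sqrt s)$ and $\lambda_0=O(\|x^*\|)$. After
the stated number of iterations this error is below $x_{\min}$. The active set
then contains $\supp x^*$, and $x_p^{k+1}=x^*$. By Lemma~\ref{lem:conseq}(i), an
earlier stop also returns $x^*$.
\end{proof}

\section{Recovery without the descent check}\label{sec:unchecked}

Each wrongly selected column adds $1/s$ to the right side of \eqref{eq:budget}.
It also adds to the left side, because it is correlated with a residual. We show
that the balance of these two effects determines the exponent.

\subsection{Stages and the cost of a wrong selection}

We cut a run into consecutive stages $i=0,\dots,M-1$. Stage $i$ starts with
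active set $T_i$ and least-squares residual $r_i\ne0$. It has a level
$\lambda_i>0$, and $B_i$ is the set of indices that enter during it. Put
$\nu_i=\|r_i\|^2/\lambda_i^2$. For ITP-U the stages are the iterations and
$\lambda_i$ is the continuation parameter. For OMP a stage is a group of
iterations and $\lambda_i=\|A^\top r_i\|_\infty$. Given $\eta$, call stage $i$
\emph{calm} if
\[
\big\|(|A^\top r_i|-(1+\eta)\lambda_i)_+\big\|\le\eta\|r_i\| .
\]

\begin{lemma}\label{lem:stages}
Let $A$ have budget $E$ at $S$, and fix $K$ and $\eta\in(0,1/2)$. There are
$v_0>0$ and $\gamma_0<1$, depending only on $c,E,K,\eta$, with the following
property. Run OMP, or ITP-U with fixed $v\le v_0$ and $\gamma\in[\gamma_0,1)$.
Every initial part of the run that uses at most $Ks$ columns can be cut into
stages so that:
\begin{itemize}
\item[(a)] $\sum_{i<M}\nu_i=O(s)$;
\item[(b)] at most $\eta s$ pairs $(i,j)$ with $j\in B_i$ have
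$|a_j^\top r_i|<(1-\eta)\lambda_i$;
\item[(c)] if $\nu_i>\eta s$, some calm stage $i'\le i$ has
$\lambda_{i'}\ge\lambda_i$ and $\nu_i\le(1+\eta)\nu_{i'}$;
\item[(d)] $\|r_l\|^2\le\|r_i\|^2+\eta\|b\|^2$ for $l\ge i$.
\end{itemize}
For ITP-U, $B_i=\{j:|a_j^\top r_i|>\lambda_i\}$, so (b) holds for every $\eta$;
moreover (c) also holds for $i=M$.
\end{lemma}

\begin{proof}
Take $\mu$ for sets of size $(K+1)s$. Let $u_i$ be the part of $A^\top r_i$ with
entries larger than $\lambda_i$ in magnitude. Let $\tau(\lambda)$ be the norm of
the part of $x^*$ with entries at most $2\lambda/\mu$ in magnitude. We have
\[
\|r_i\|^2=\langle x^*_{S\setminus T_i},A^\top r_i\rangle,\qquad
\|x^*_{S\setminus T_i}\|\le\mu^{-1/2}\|r_i\| .
\]
Entries with $|x_j^*|>2\lambda_i/\mu$ satisfy
$\lambda_i|x_j^*|\le\mu|x_j^*|^2/2$. Splitting the inner product accordingly
gives
$\|r_i\|^2\le\frac12\|r_i\|^2+\mu^{-1/2}\|r_i\|(\|u_i\|+\tau(\lambda_i))$, and so
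\begin{equation}\label{eq:basic}
\mu\|r_i\|^2\le8\|u_i\|^2+8\tau(\lambda_i)^2 .
\end{equation}
If successive levels decrease by at least a fixed factor, then
$\sum_i\tau(\lambda_i)^2/\lambda_i^2=O(s)$, because each entry of $x^*$
contributes a bounded geometric series.

\emph{OMP.} Every stage is calm and residual norms decrease, so (c) and (d)
hold. Let $U$ consist of $S$ and the selected indices, and let
$\xi=\eta^2/(6(K+1))$. By \eqref{eq:budget}, only boundedly many eigenvalues of
$G_U$ lie outside $[(1+\xi)^{-1},1+\xi]$. Hence there is $Q\succeq0$ of bounded
trace with
\[
G_U\preceq(1+\xi)I+Q,\qquad G_U^{-1}\preceq(1+\xi)I+Q .
\]
A stage begins with one selection. It ends just before a selection whose current
correlation is below $(1-\xi)\lambda_i$ in magnitude, or which would make
$\sum_{j\in B_i}Q_{jj}$ exceed $\xi$. The second reason occurs at most
$2\tr Q/\xi$ times. Between these occurrences the levels decrease geometrically.
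Since $u_i=0$, \eqref{eq:basic} gives (a).

A stage with one index contributes nothing to (b). If $|B_i|\ge2$, the principal
submatrices of $G_U$ and $G_U^{-1}$ on $B_i$ have norm at most $1+2\xi$. By the
first bound, each selection lowers $\|r\|^2$ by at least
$(1-\xi)^2\lambda_i^2/(1+2\xi)$. By the second, the columns in $B_i$, projected
off the range of $A_{T_i}$, have Gram matrix at least $(1+2\xi)^{-1}I$. The
whole stage therefore lowers $\|r\|^2$ by at most
$(1+2\xi)\|A_{B_i}^\top r_i\|^2$. Thus
\[
\sum_{j\in B_i}|a_j^\top r_i|^2\ge(1-6\xi)\lambda_i^2|B_i| .
\]
No term exceeds $\lambda_i^2$, so at most $6\xi|B_i|/\eta$ terms are below
$(1-\eta)^2\lambda_i^2$. Summing over stages gives (b).

\emph{ITP-U.} Since $A_{T_i}^\top r_i=0$, thresholding adds $B_i=\supp u_i$ and
removes $C_i=\{j\in T_i:|x^i_j|\le v\lambda_i\}$. Testing the new least-squares
problem with $x^i-x^i_{C_i}+\mu u_i$ gives
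\begin{equation}\label{eq:drop}
\|r_{i+1}\|^2\le\|r_i\|^2-\mu\|u_i\|^2+v^2\lambda_i^2|C_i|/\mu .
\end{equation}
Put $\Psi_i=\|r_i\|^2+v^2\lambda_i^2|T_i|/\mu$. We have
$\lambda_i^2|B_i|\le\|u_i\|^2$, so for $v^2\le\mu^2/2$,
\begin{equation}\label{eq:psi}
\Psi_{i+1}\le\Psi_i-\tfrac\mu2\|u_i\|^2 .
\end{equation}
As $u_0\ne0$, we get $\Psi_i<\|b\|^2$ for $i\ge1$. The thresholded set is
therefore never empty, and the one-sparse branch of the proximal step does not
occur. Also $\lambda_i^2|T_i|\le\sum_{l<i}\|u_l\|^2\le2\|b\|^2/\mu$, which gives
(d) for small $v$.

Divide \eqref{eq:drop} by $\lambda_i^2$ and sum. Using
$\sum|C_i|\le\sum|B_i|$, we find
\[
\frac\mu2\sum_{i<M}\frac{\|u_i\|^2}{\lambda_i^2}
\le\nu_0+(1-\gamma^2)\sum_{i<M}\nu_i .
\]
Here $\nu_0\le s/(\gamma^2\mu)$, because
$\|b\|^2\le\|x^*\|_1\|A^\top b\|_\infty$. Together with \eqref{eq:basic}, this
proves (a) when $1-\gamma^2\le\mu^2/32$.

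For (c), let $v^2K/\mu\le\eta^2/10$ and take $\gamma$ near $1$, so that stage $0$
is calm. Let $i'\le i$ be the last stage that is calm or has
$\nu_{i'}<\eta s/2$. For $i'<l<i$ we have $\|u_l\|\ge\eta\|r_l\|$ and
$\Psi_l\le2\|r_l\|^2$. Then \eqref{eq:psi} gives
$\Psi_{l+1}\le(1-\mu\eta^2/4)\Psi_l\le\gamma^2\Psi_l$. Hence
$\nu_i\le\gamma^{-2}(\nu_{i'}+\eta^2s/10)$. If $\nu_i>\eta s$, this forces
$\nu_{i'}\ge\eta s/2$. So $i'$ is calm and $\nu_i\le(1+\eta)\nu_{i'}$.
\end{proof}

We now charge the selections to the budget. Let $V\supset S$ have $O(s)$
elements, and let $X_0\subset\R^V$ be a subspace containing $x^*$. Put
\[
U=V\cup B_0\cup\dots\cup B_{M-1},\qquad
X_i=X_0+\R^{B_0\cup\dots\cup B_{i-1}} .
\]
Let $\tD(X)$ be the value of $D$ at the compression of $\tG_U$ to $X$. By
\eqref{eq:chain}, $\Delta_i:=\tD(X_{i+1})-\tD(X_i)$ is nonnegative.

\begin{lemma}\label{lem:charge}
Suppose (a) and (b) hold, and put $\bar\nu_i=\nu_i/((1-\eta)^2s)$. Then
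\begin{gather}
|U\setminus V|/s\le\eta+o(1)+\sum_{i<M}\bar\nu_i\Delta_i,\label{eq:count}\\
c\big(\tD(\R^U)-\tD(X_M)\big)+\sum_{i<M}(c-\bar\nu_i)\Delta_i
\le E+\frac{|V\setminus S|}s-c\tD(X_0)+2\eta .\label{eq:charge}
\end{gather}
\end{lemma}

\begin{proof}
Let $N_i$ be the indices outside $V$ that enter for the first time in stage $i$.
Then $\R^{N_i}\subset X_{i+1}$ is orthogonal to $X_i$, and $r_i=Az$ for some
$z\in X_i$. By \eqref{eq:chain} and Lemma~\ref{lem:conseq}(i),(iv),
\[
\Delta_i\ge\|A_{N_i}^\top r_i\|^2/\|r_i\|^2-o(1),
\]
uniformly in $i$. Multiply by $\bar\nu_i$ and sum. The errors total $o(1)$ by
(a), and (b) gives \eqref{eq:count}. Inserting \eqref{eq:count} in
Lemma~\ref{lem:conseq}(iv) gives \eqref{eq:charge}.
\end{proof}

\subsection{Recovery above the threshold}

The exponent $E_0$ enters through the identity
\begin{equation}\label{eq:integral}
E_0(c)=\int_{1/c}^1\min\{c-cu,\;c-1/u\}\,\frac{du}u .
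\end{equation}
The two terms are the costs of weakening the true columns directly and of
weakening them through wrong selections. They agree at $u=c^{-1/2}$.

\begin{theorem}\label{thm:greedy}
Let $0<E<E_0(c)$. There are $K$, $v_0>0$, and $\gamma_0<1$ such that OMP, and
ITP-U with fixed $v\le v_0$ and $\gamma\in[\gamma_0,1)$, recover any given
$x^*\in\Sigma_s$ with $Ks$ columns with probability at least $1-e^{-EsL}$. If
$c>c_*$, the parameters for $E=1$ give recovery of all $x^*\in\Sigma_s$
simultaneously, with probability tending to one.
\end{theorem}

\begin{proof}
Assume that $A$ has budget $E$ at $S$. By \eqref{eq:integral} we can choose
$\kappa>0$ so that $\sigma_*=1/(c-2\kappa)$ lies in $(1/c,1)$ and
\begin{equation}\label{eq:kappa}
E+\kappa<\int_{\sigma_*}^1\min\{c-cu,\;c-1/u-\kappa\}\,\frac{du}u .
\end{equation}
Consider an initial part of the run using at most $Ks$ columns, with $K$ to be
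chosen. Take $V=S$ and $X_0=\R^S$, and define the nonincreasing sequence
\[
\sigma_i=\min\{\|Az\|^2:z\in X_i,\ \|z_S\|=1\}.
\]
Write $r_i=Az$ with $z\in\R^{S\cup T_i}$. If stage $i$ is calm, then
\[
\|r_i\|^2=\langle z_S,A_S^\top r_i\rangle
\le\sigma_i^{-1/2}\|r_i\|\big((1+\eta)\lambda_i\sqrt s+\eta\|r_i\|\big).
\]
By (c), every stage with $\sigma_i>\eta^2$ therefore has
$\nu_i/s\le\max\{\eta,(1+\eta)^3/(\sqrt{\sigma_i}-\eta)^2\}$. Choose
$\eta\le\kappa/2$, depending only on $c$ and $\kappa$, so that
\begin{equation}\label{eq:nu}
\bar\nu_i\le1/\sigma_i+\kappa/2\qquad\text{whenever }\sigma_i\ge\sigma_* .
\end{equation}

We claim that $\sigma_M\ge\sigma_*$. If not, shorten the initial part so that
$M$ is the first index with $\sigma_M<\sigma_*$. Define $\tilde\sigma_i$ like
$\sigma_i$, with $\tG_U$ in place of $G_U$. Then
$\tilde\sigma_i=\sigma_i+o(1)$, and \eqref{eq:charge} gives
\begin{equation}\label{eq:cost}
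c\varphi(\tilde\sigma_0)+\sum_{i<M}(c-1/\tilde\sigma_i-\kappa)\Delta_i\le E+\kappa .
\end{equation}
Every coefficient in the sum is at least $\kappa/2$.

Let $W_i=(B_0\cup\dots\cup B_{i-1})\setminus S$. Let $H_i$ be the Schur
complement of the block $W_i$ in the submatrix of $\tG_U$ on $S\cup W_i$. Then
$\tilde\sigma_i$ is the least eigenvalue of $H_i$, and $H_{i+1}\preceq H_i$.
Moreover,
\[
\tD(X_i)=\tD(\R^{W_i})+\tr H_0-s-\log\det H_i .
\]
Since $\tD(\R^{W_i})$ is nondecreasing,
\[
\Delta_i\ge\log\frac{\det H_i}{\det H_{i+1}}
\ge\log\frac{\tilde\sigma_i}{\tilde\sigma_{i+1}} .
\]
So the $i$th term of the sum in \eqref{eq:cost} is at least
$\int_{\tilde\sigma_{i+1}}^{\tilde\sigma_i}(c-1/u-\kappa)_+\,du/u$. Also
$c\varphi(\tilde\sigma_0)=\int_{\tilde\sigma_0}^1(c-cu)\,du/u$. As
$\tilde\sigma_M\le\sigma_*+o(1)$, this contradicts \eqref{eq:kappa} and proves
the claim.

Thus \eqref{eq:cost} holds for the whole initial part, and
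$\sum\Delta_i\le2(E+\kappa)/\kappa$. By \eqref{eq:count}, at most $K_0s$ indices
outside $S$ have been used, where $K_0=\kappa+2c(E+\kappa)/\kappa$ does not
depend on $K$. The next OMP iteration adds one index. For ITP-U, \eqref{eq:nu}
gives $\nu_M\le(c-\kappa)s$, so the next iteration adds at most $K_1s$ indices
by Lemma~\ref{lem:conseq}(iii). With $K=K_0+K_1+2$, induction shows that the run
never uses more than $Ks$ columns.

OMP must then reach zero residual. For ITP-U, $\|r_i\|^2\le cs\lambda_i^2\to0$,
while a nonzero residual has norm at least $\sqrt\mu\,x_{\min}$. In both cases
the output is $x^*$ by Lemma~\ref{lem:conseq}(i).
\end{proof}

\subsection{Failure below the threshold}

We now construct a configuration that nearly attains \eqref{eq:integral}. It
contains wrong columns whose correlations stay just ahead of the true ones. Fix
$\eps\in(0,1/10)$ and put
\[
y_+=c^{-1/2},\qquad y_-=\frac1{(1+\eps)c},\qquad
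Y(t)=\frac1{1/y_++(1+\eps)^2t}.
\]
Define $\beta$ by $Y(\beta)=y_-$, and let
\[
E^\eps(c)=c(y_+-1-\log y_-)-\beta .
\]
Then $E^\eps\to E_0$ locally uniformly as $\eps\to0$.

Let $x^*$ be the indicator vector of $S$. Let $Z$ be a set of
$q=\lfloor\beta s\rfloor$ indices outside $S$, and let $d\in\R^Z$ have the
entries $(1+\eps)Y(j/s)$, $1\le j\le q$, in some order. Since
$Y'=-(1+\eps)^2Y^2$,
\begin{equation}\label{eq:profile}
\frac1s\sum_{d_j\le(1+\eps)u}d_j^2=u-y_-+o(1)\qquad(y_-\le u\le y_+).
\end{equation}
We call $(x^*,d)$ a \emph{trap} if the compression of $A^\top A$ to
$X_0=\operatorname{span}\{x^*,d\}$ is within $o(1)$ of that of
\[
\Gamma=I+\big((y_+-1)x^*x^{*\top}+x^*d^\top+dx^{*\top}\big)/s .
\]
The latter compression has trace $1+y_+$ and determinant $y_-+o(1)$. A trap
therefore satisfies
\begin{equation}\label{eq:tight}
cD(X_0)=E^\eps(c)+|Z|/s+o(1),
\end{equation}
so it exhausts the budget $E^\eps(c)$. We find traps by the planting method of
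\cite{AC,MNSZ}.

\begin{lemma}\label{lem:trap}
For a given $S$, a trap exists with probability at least
$e^{-(E^\eps(c)+o(1))sL}$. If $E^\eps(c)\le1$, then with probability tending to
one a trap exists for some $S$.
\end{lemma}

\begin{proof}
For $J\subset S\cup Z$ put $\vartheta=|J\cap S|/s$ and $t=|J\cap Z|/s$, and let
$\Gamma_J$ be the principal submatrix on $J$. We have
$\|d_J\|^2/s\le y_+-Y(t)$. By convexity in $\vartheta$,
\[
D(\Gamma_J)=-\vartheta(1-y_+)-\log\big(1-\vartheta(1-y_++\|d_J\|^2/s)\big)
\le\vartheta\big(y_+-1-\log Y(t)\big).
\]
The function $c(y_+-1-\log Y(t))-t$ has derivative $c(1+\eps)^2Y(t)-1>0$ on
$[0,\beta]$. Hence
\begin{equation}\label{eq:balanced}
cD(\Gamma_J)\le\vartheta E^\eps(c)+t .
\end{equation}

Form $s+q$ disjoint groups of $e^{L+O(1)}$ indices, one for each nonzero entry of
$x^*$ and $d$. If $S$ is given, let the first $s$ groups instead be its
singletons. Define a law $\mathbb Q$ by choosing one index uniformly from each
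group, calling the resulting set $U$, and giving the rows of $A_U$ covariance
$\Gamma_U/m$. The other columns keep their law. Under $\mathbb Q$, $U$ carries a
trap with probability tending to one.

Let $R_J(A_J)$ be the likelihood ratio of the planted columns in $J$. The
likelihood ratio $R$ of the matrix is the average of $R_{U'}(A_{U'})$ over all
choices $U'$. Integrating over the columns outside $U$ gives
\[
\EE_{\mathbb Q}[R\mid U,A_U]=\sum_{J\subset U}\Pr(U'\cap U=J)\,R_J(A_J).
\]
Each $\log R_J$ is a sum of $m$ independent, uniformly subexponential variables
of mean $D(\Gamma_J)/2$. There are $e^{o(m)}$ sets $J$. By Bernstein's
inequality, $\log R_J=\frac m2D(\Gamma_J)+o(m)$ for all $J$ with probability
tending to one.

If $S$ is given, then $\Pr(U'\cap U=J)\le e^{-tsL+o(m)}$. By \eqref{eq:balanced}
and Markov's inequality, $R\le e^{E^\eps(c)sL+o(m)}$ with $\mathbb Q$-probability
tending to one. Changing measure proves the first assertion.

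If $S$ is free, then $\Pr(U'\cap U=J)\le e^{-(\vartheta+t)sL+o(m)}$. For
$E^\eps(c)\le1$, a trap thus exists with probability at least $e^{-o(m)}$. Let
$f(A)$ be the minimum, over all placements of $(x^*,d)$, of the Frobenius
distance from $A[x^*/\|x^*\|,\,d/\|d\|]$ to the $m\times2$ matrices with the
prescribed Gram matrix. The function $f$ is $1$-Lipschitz, so it deviates from
its median by $u$ with probability at most $2e^{-mu^2/2}$. The median is
therefore $o(1)$, and $f(A)\to0$ in probability.
\end{proof}

The remaining columns are not independent of a trap. However, \eqref{eq:tight}
leaves them no budget with which to help the algorithm.

\begin{proposition}\label{prop:trapped}
Fix $\eps$ and $K$. There are $v_0>0$ and $\gamma_0<1$ with the following
property. Suppose that $(x^*,d)$ is a trap, that $A$ has budget $E^\eps(c)$ at
$S$, and that the conclusion of Lemma~\ref{lem:floor} holds. Then neither OMP nor
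ITP-U with fixed $v\le v_0$ and $\gamma\in[\gamma_0,1)$ recovers $x^*$ with $Ks$
columns.
\end{proposition}

\begin{proof}
Suppose otherwise. Fix a small $\rho>0$, put $\eta=\rho/2$, and cut the run into
stages by Lemma~\ref{lem:stages}. Constants in $O(\cdot)$ below depend only on
$c,\eps,K$. Lemma~\ref{lem:floor} gives
\begin{equation}\label{eq:nufloor}
\nu_i\le(c+o(1))s
\end{equation}
at every stage. Indeed, for OMP $\lambda_i$ is the largest correlation, and for
ITP-U at least $m$ indices would enter otherwise. Apply Lemma~\ref{lem:charge}
with $V=S\cup Z$ and $X_0=\operatorname{span}\{x^*,d\}$. By \eqref{eq:tight},
every initial part of the run satisfies
\begin{equation}\label{eq:noslack}
c\big(\tD(\R^U)-\tD(X_M)\big)+\sum_{l<M}(c-\bar\nu_l)\Delta_l\le3\eta .
\end{equation}
Let $i^*$ be the first stage by whose end more than $\rho s$ indices of $S$ have
been selected. Put $y_i=\|r_i\|^2/s$, so that $y_i\le1$.

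\emph{Step 1: the true correlations are nearly equal.} Consider the part of the
run before a stage $i\le i^*$. By \eqref{eq:nufloor}, \eqref{eq:noslack}, and
$\sum\Delta_l=O(1)$, we have $\tD(\R^U)-\tD(X_i)=O(\eta)$. This quantity does not
depend on how that part is cut into stages, and (a) and (b) are available for
every fixed tolerance. Hence it is $o(1)$.

Let $S'\subset S$ be the indices not selected before stage $i$. Vectors in
$\R^{S'}$ with zero sum are orthogonal to $X_i$. By \eqref{eq:chain},
\begin{equation}\label{eq:flat}
\|A_{S'}^\top r_i-\alpha_i\mathbf 1\|=o(\|r_i\|),
\end{equation}
uniformly in $i$, where $\alpha_i$ is the mean of the entries of
$A_{S'}^\top r_i$. We have $\sum_{j\in S}a_j^\top r_i=\|r_i\|^2$,
$|S\setminus S'|\le\rho s$, and $\|r_i\|^2\ge\mu(1-\rho)s$. Thus
$\alpha_i=(1+O(\sqrt\rho))y_i$.

\emph{Step 2: the trap keeps the level high.} Let $i_1$ be the first stage with
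$y_{i_1}\le(1+\eps/4)y_-$, or $\infty$ if there is none. We show by induction
that
\begin{equation}\label{eq:ahead}
\lambda_i\ge(1+3\eps/4)y_i\qquad(i<i_1,\ i\le i^*).
\end{equation}
Assume this for all $l<i$. Then $\nu_l/s=y_l/\lambda_l^2\le c/(1+\eps/2)$ for
these $l$. For the part of the run before stage $i$, \eqref{eq:noslack} now gives
$\tD(\R^U)-\tD(X_0)=O(\eta)$. By the identity in \eqref{eq:chain},
$\|G_U-\Gamma_U\|=O(\sqrt\rho)$.

Let $i'\le i$, $T=T_{i'}$, and $z=x^*-d_T$. A direct computation gives
\[
\Gamma z=(y_+-\|d_T\|^2/s)\,x^*+d_{Z\setminus T}.
\]
Since $|T\cap S|\le\rho s$, we get $\|A_T^\top Az\|=O(\sqrt{\rho s})$. The
vector $r_{i'}$ is the projection of $Az$ off the range of $A_T$, so
$\|r_{i'}-Az\|=O(\sqrt{\rho s})$. Therefore
\[
y_{i'}=y_-+\|d_{Z\setminus T}\|^2/s+O(\sqrt\rho),\qquad
\|A_{Z\setminus T}^\top r_{i'}-d_{Z\setminus T}\|=O(\sqrt{\rho s}).
\]
If $i'$ is calm, only $O(\sqrt\rho\,s)$ entries of $d_{Z\setminus T}$ can exceed
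$(1+\eta)\lambda_{i'}+\rho^{1/4}$. By \eqref{eq:profile},
\[
y_{i'}\le\max\Big\{y_-,\ \frac{1+\eta}{1+\eps}\lambda_{i'}\Big\}+O(\rho^{1/4}).
\]
As $y_{i'}>(1+\eps/4)y_-$, this gives $\lambda_{i'}\ge(1+0.9\eps)y_{i'}$ for
small $\rho$.

If $\nu_i>\eta s$, take $i'$ from (c). Then
$y_i/\lambda_i=\nu_i\lambda_i/s\le(1+\eta)y_{i'}/\lambda_{i'}$. If
$\nu_i\le\eta s$, then $y_i/\lambda_i=\sqrt{y_i\nu_i/s}\le\sqrt\eta$. Either
case proves \eqref{eq:ahead}.

\emph{Step 3: conclusion.} For $i\ge i_1$, (d) gives $y_i\le(1+\eps/2)y_-$. Then
\eqref{eq:nufloor} gives
\[
\frac{\lambda_i^2}{y_i^2}=\frac{s}{\nu_iy_i}\ge\frac{1+\eps}{1+\eps/2}-o(1).
\]
With \eqref{eq:ahead}, this shows $\lambda_i\ge(1+\eps/8)y_i$ for every
$i\le i^*$. For small $\rho$, it follows that
$(1-\eta)\lambda_i-|\alpha_i|\ge\eps\lambda_i/20$. By \eqref{eq:flat}, only
$o(\nu_i)$ indices $j\in S'$ have $|a_j^\top r_i|\ge(1-\eta)\lambda_i$. By (a)
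and (b), at most $\eta s+o(s)<\rho s$ indices of $S$ are selected by the end of
stage $i^*$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:failure}
Fix any $K$. In each case below there are $v_0>0$ and $\gamma_0<1$ such that the
statement holds for OMP and for ITP-U with fixed $v\le v_0$ and
$\gamma\in[\gamma_0,1)$.
\begin{itemize}
\item[(i)] If $E>E_0(c)$, the indicator vector of a given $S$ fails to be
recovered with $Ks$ columns with probability at least $e^{-EsL}$.
\item[(ii)] If $c<c_*$, then with probability tending to one some
$x^*\in\Sigma_s$ is not recovered with $Ks$ columns.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), choose $\eps$ with $E^\eps(c)<E$. A trap exists with probability at
least $e^{-(E^\eps(c)+\delta_n)sL}$, where $\delta_n\to0$ and we may assume
$\delta_nsL\to\infty$. Apply Lemma~\ref{lem:budget} with $2\delta_n$, and
Lemma~\ref{lem:floor}. Their exceptional events are negligible compared with
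this probability, so Proposition~\ref{prop:trapped} applies.

For (ii), choose $\eps$ small and $c'>c$ with $E^\eps(c')=1$. Put
$s'=\lfloor cs/c'\rfloor$. Then \eqref{eq:regime} holds with $(s',c')$ in place
of $(s,c)$. With probability tending to one, a trap of sparsity $s'$ exists, $A$
has budget $1$ at every set of size $s'$, and the conclusion of
Lemma~\ref{lem:floor} holds. Apply Proposition~\ref{prop:trapped} with $2Kc'/c$
in place of $K$.
\end{proof}

\begin{remark}
The trap suggests why the check helps. Least squares gives each entering column
of $Z$ a coefficient close to $\lambda$. This lowers the data term by about
$\lambda^2/2$ and raises the penalty by about $\lambda^2$, so the check opposes
the very steps that the trap relies on. This informal explanation is not used in
the proofs.
\end{remark}

\section{Optimality of the checked exponent}\label{sec:optimal}

A \emph{decoder} receives $b$ and learns about $A$ through forward queries
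$p\mapsto Ap$ and adjoint queries $u\mapsto A^\top u$. It may be randomized and
adaptive, the answers are exact, and any measurable computation is allowed
between queries. Reading a column costs one forward query. Least squares on a
set $T$ therefore costs at most $|T|$ forward queries.

\subsection{A conditioned model and a reference model}

In this section we rescale $A$ to have standard Gaussian entries. Fix
$y\in(0,1/c)$, $\delta\in(0,1)$, and $\alpha\in(0,\delta/8)$, and put
\[
\eps=(1-cy)/4,\qquad \kappa=\eps/2,\qquad \tau=2(1-3\eps)L .
\]
Fix $b\ne0$ with $\|b\|^2\le ysm$. Fix a deterministic decoder with at most
$(1-\delta)s$ adjoint and $s(n/s)^\kappa$ forward queries. We add $b/\|b\|$ as a
first adjoint query and the output $\hat x$ as a last forward query.

Take $s$ disjoint groups of $N=\lfloor n/s\rfloor$ indices. Let $S$ contain one
uniform index from each group, and let $x^\circ$ be its indicator vector. Let $x$
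be uniform on $[1-1/L,1+1/L]^S$. Under the law $\PP_1$, the matrix $A$ is
Gaussian conditioned on $Ax=b$.

We may assume that the queries of each type are orthonormal. Let $\mathcal U$ and
$\mathcal V$ be the spans of the adjoint and forward queries made so far, and put
\[
x'=P_{\mathcal V^\perp}x,\qquad \varrho=P_{\mathcal U^\perp}(b-AP_{\mathcal V}x).
\]
We use Gaussian conditioning as in \cite{Bolthausen}. Given $x$ and the past, the
block $P_{\mathcal U^\perp}AP_{\mathcal V^\perp}$ is Gaussian conditioned to map
$x'$ to $\varrho$. The new information from a query is thus
\begin{align}
g=P_{\mathcal U^\perp}Ap&\sim\mathcal N\Big(\frac{t\varrho}{\|x'\|^2},
\Big(1-\frac{t^2}{\|x'\|^2}\Big)P_{\mathcal U^\perp}\Big),
&t&=\langle p,x\rangle,\label{eq:forward}\\
w=P_{\mathcal V^\perp}A^\top u&\sim\mathcal N\Big(\theta x',\,
P_{\mathcal V^\perp}-\frac{x'x'^\top}{\|x'\|^2}\Big),
&\theta&=\frac{\langle u,\varrho\rangle}{\|x'\|^2}.\label{eq:adjoint}
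\end{align}

For the analysis, we record a \emph{label} $\hat\theta$ before each adjoint
answer, namely the multiple of $s^{-1/2}$ nearest to $\theta$. If the sum of the
squared labels would exceed $\tau$, we record $\infty$ and halt. We also halt
just before a forward query that would make
\begin{equation}\label{eq:exposure}
\max\Big\{\|P_{\mathcal V}x^\circ\|^2,\ \sum_{j\in S}(P_{\mathcal V})_{jj}\Big\}>\alpha s .
\end{equation}
Call this second kind of halt $\mathcal E$. The \emph{history} $\mathcal H$
consists of the labels and the vectors $g$ and $w$.

Under the reference law $\PP_0$, the vector $x^\circ$ has the same distribution
and the halting rules are the same. The labels are independent of everything
else. They equal $\infty$ with probability $1/2$, and $k/\sqrt s$ with
probability proportional to $1/(1+k^2)$. The answers are
\[
g\sim\mathcal N(0,P_{\mathcal U^\perp}),\qquad
w\sim\mathcal N(\hat\theta P_{\mathcal V^\perp}x^\circ,P_{\mathcal V^\perp}).
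\]
We show that $-\log\PP_0(\mathcal E)$ is at least of order $\alpha m$, whereas
the relative entropy of the two laws is at most of order $\alpha^2m$.

\begin{lemma}\label{lem:reference}
$\PP_0(\mathcal E)\le e^{-\alpha\eps^2sL/100}$.
\end{lemma}

\begin{proof}
Ignore the rule \eqref{eq:exposure} and let $P$ project onto the final
$\mathcal V$. Consider Brownian motion in $\R^n$ with drift $x^\circ$ on
$[0,\tau]$. Each $w$ can be generated by projecting its next increment of
duration $\hat\theta^2$ and dividing by $\hat\theta$; if $\hat\theta=0$, use
fresh noise. The endpoint $\Xi\sim\mathcal N(\tau x^\circ,\tau I)$ is sufficient
for the drift. So $P$ is a function of $\Xi$ and independent randomness.

Suppose that \eqref{eq:exposure} holds for $P$. If
$\sum_{j\in S}P_{jj}>\alpha s/2$, the list $\{j:P_{jj}\ge\alpha/4\}$ contains at
least $\alpha s/4$ indices of $S$. Otherwise $B=\|Px^\circ\|^2>\alpha s$. For a
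uniformly random split $S=S_1\cup S_2$, put $z=Px^\circ_{S_1}$. Then
$\EE\sum_{j\in S_2}z_j\ge B/8$ and $\EE\|z\|^2\le B/2$. Hence some split has
\[
\sum_{j\in S_2}(z_j-z_j^2/8)\ge\alpha s/16 .
\]
Each term is at most $2$, so the list $\{j:z_j\ge\alpha/32\}$ contains at least
$\alpha s/64$ indices of $S_2$.

In both cases, a list of $O(se^{\kappa L})$ indices contains the hidden indices
of $k=\lceil\alpha s/64\rceil$ groups. The list is determined by $P$ and the
hidden indices of some other groups. Fix the type of list and both sets of
groups; there are at most $2\cdot4^s$ choices.

If the drift is removed from $\Xi$ in the $k$ groups, the list is independent of
their hidden indices. By the arithmetic--geometric mean inequality, it then
contains all $k$ of them with probability at most
$(O(se^{\kappa L})/(kN))^k\le e^{-(1-\eps)kL}$. The likelihood ratio that
restores the drift has $L^{1+\eps}$ norm $e^{k\eps\tau/2}$. By H\"older's
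inequality, the probability under $\PP_0$ is at most
\[
\exp\Big(\eps kL\Big(1-3\eps-\frac{1-\eps}{1+\eps}\Big)\Big)\le e^{-\eps^2kL}.
\]
A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:entropy}
Under $\PP_1$, the label $\infty$ occurs with probability $O(\alpha)$. The laws of
$(x^\circ,\mathcal H)$ satisfy
$\mathrm{KL}(\PP_1\|\PP_0)\le O(\alpha^2m)+o(m)$. The implied constants do not
depend on $\alpha$.
\end{lemma}

\begin{proof}
Until the halt, $\sum t^2=\|P_{\mathcal V}x\|^2\le2\alpha s$. After the first
query $\varrho=0$. From then on let
\[
\Theta=\|\varrho\|^2/\|x'\|^4+\sum\theta^2,
\]
where the sum is over the answered adjoint queries other than the first. An
adjoint query leaves $\Theta$ unchanged. By \eqref{eq:forward}, a forward query
adds to $\varrho/\|x'\|^2$ a centered Gaussian vector in $\mathcal U^\perp$, whose
variance per coordinate is the increase in $\|x'\|^{-2}$. So $\Theta$ is a
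submartingale, and its final value satisfies
\begin{equation}\label{eq:Theta}
\EE\Theta_{\rm end}\le4\alpha m/s .
\end{equation}
The first query has $\theta^2\le(2+o(1))(1-4\eps)L$, and the squared rounding
errors total at most $1$. The label $\infty$ therefore requires
$\Theta_{\rm end}\ge\eps L$. Markov's inequality gives the first assertion.

Now condition on $x^\circ$. The adjoint answers confine $x$ to the affine space
\[
\mathcal A=\{z\in\R^S:\langle A^\top u,z\rangle=\langle u,b\rangle
\text{ for all }u\in\mathcal U\}.
\]
We compute the density of $(\mathcal H,x)$ with respect to $\PP_0(d\mathcal H)$
times Lebesgue measure on $\mathcal A$. Initially it is $(L/2)^s$ on the cube.
Each step multiplies it by a factor, whose expected logarithm we bound.

\emph{Labels.} A finite label contributes at most $O(1)+\log(1+s\hat\theta^2)$.
There are at most $s$ labels and $\sum\hat\theta^2\le2L$. By concavity the total
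is $O(s\log L)$.

\emph{Forward answers.} The factor is a ratio of Gaussian densities. Its
conditional expected logarithm is at most
$\frac12t^2\Theta+\frac m2\varphi(1-t^2/\|x'\|^2)$. The second terms sum to
$O(\alpha^2m)$. By the submartingale property and \eqref{eq:Theta},
\[
\EE\sum t^2\Theta\le\EE\Big[\Theta_{\rm end}\sum t^2\Big]\le8\alpha^2m .
\]

\emph{Adjoint answers.} Let $\phi$ be the standard Gaussian density on
$\mathcal V^\perp$, and put
\begin{gather*}
f(w,x)=\langle w,x'\rangle-\theta\|x'\|^2
=\langle A^\top u,x\rangle-\langle u,b\rangle,\\
\psi=(2\pi\|x'\|^2)^{-1/2}e^{-\theta^2\|x'\|^2/2}.
\end{gather*}
The law \eqref{eq:adjoint} is $\psi^{-1}\phi(w)\,\boldsymbol\delta(f)\,dw$. Here
$\boldsymbol\delta(f)\,dw\,dx$ is surface measure on
$\{f=0\}\subset\mathcal V^\perp\times\mathcal A$, divided by $\|\nabla f\|$. By
the coarea formula, it can be disintegrated in either variable where both partial
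gradients are nonzero. The gradient in $w$ is $x'\ne0$. The gradient in $x$ has
norm $\ell=\|P_{\mathcal T}A^\top u\|$, where $\mathcal T$ is the direction space
of $\mathcal A$ before the query. The factor is therefore
\[
\frac{\phi(w)}{\phi(w-\hat\theta P_{\mathcal V^\perp}x^\circ)\,\psi\,\ell}.
\]
Its conditional expected logarithm is
\begin{equation}\label{eq:adjcost}
\tfrac12\|\theta x'-\hat\theta P_{\mathcal V^\perp}x^\circ\|^2
+\tfrac12\EE\log\big(2\pi\|x'\|^2/\ell^2\big).
\end{equation}
The first term is at most $\theta^2s/L^2+1$, and these terms sum to $O(s)$.

For the second term, $\dim\mathcal T\ge\delta s$ and $\mathcal T\subset\R^S$.
Since \eqref{eq:exposure} has not occurred, the covariance of
$P_{\mathcal T}A^\top u$ is the identity minus a positive semidefinite matrix of
trace at most $\alpha s+1$. At least $\delta s/2$ of its eigenvalues are thus at
least $1/2$. So $2\ell^2$ stochastically dominates a chi-squared variable with
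$\lceil\delta s/2\rceil$ degrees of freedom. In particular $\ell>0$ almost
surely, and $\EE\ell^{-2}\le8/(\delta s)$. By Jensen's inequality, the second
term of \eqref{eq:adjcost} is $O(1)$.

The expected logarithm of the joint density is consequently at most
$O(\alpha^2m)+O(s\log L)$. Replace Lebesgue measure on $\mathcal A$ by the
standard Gaussian law centered at the projection of $x^\circ$. Its density at $x$
is at least $e^{-2s}$, so the bound increases by at most $2s$. We are now
comparing two probability laws, and discarding $x$ cannot increase their relative
entropy.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:optimal}
Let $E>E_1(c)$ and $\delta\in(0,1)$. There is $\kappa>0$ with the following
property. For every decoder making at most $(1-\delta)s$ adjoint queries and
$s(n/s)^\kappa$ forward queries, there is $x^*\in\Sigma_s$, with nonzero entries
in $[1-1/L,1+1/L]$, such that
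\[
\PP\big(\|\hat x-x^*\|>\tfrac12\|x^*\|\big)\ge e^{-EsL}.
\]
\end{theorem}

\begin{proof}
Choose $y<1/c$ with $c\varphi(y)<E$. Fix the randomness of the decoder and a
vector $b$ as above. The entropy inequality for an event and
Lemmas~\ref{lem:reference} and~\ref{lem:entropy} give
\[
\PP_1(\mathcal E)\le
\frac{\mathrm{KL}(\PP_1\|\PP_0)+\log2}{\log(1/\PP_0(\mathcal E))}
=O(\alpha)+o(1).
\]
For small fixed $\alpha$, neither halt occurs with probability at least $1/2$. In
that case $\hat x\in\mathcal V$, so $\|\hat x-x\|\ge\|x'\|>\|x\|/2$. This holds
uniformly in $b$ and in the decoder.

Now let $A$ be unconditioned and let $x$ have the prior above. Given $x$, the
vector $b=Ax$ has law $\mathcal N(0,\|x\|^2I)$, and $\|x\|^2=(1+o(1))s$. On the
ball $\|b\|^2\le ysm$, its density is at least $e^{-o(m)}$ times that of
$\mathcal N(0,sI)$, for every $x$. The failure probability averaged over $x$ is
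therefore at least
\[
\tfrac12e^{-o(m)}\,\PP(\chi_m^2\le ym)=e^{-(c\varphi(y)+o(1))sL}\ge e^{-EsL}.
\]
Some $x^*$ attains this average.
\end{proof}

\begin{remark}
On signals with nonzero magnitudes in $[1/2,2]$, Theorem~\ref{thm:checked} uses
$O(\log s)$ adjoint and $O(s\log s)$ forward queries. If $n/s$ exceeds every
power of $\log s$, these numbers are within the limits of
Theorem~\ref{thm:optimal}. Then $E_1(c)$ is exactly the best exponent for such
decoders and signals. The limit on adjoint queries is also sharp. With $s+1$ of
them a decoder can read $s+1$ rows of $A$, and exhaustive search then recovers
any fixed signal almost surely.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The descent check of ITP-C was introduced to keep an objective monotone, but it
also determines how reliable the method is. With the check, the error exponent
reaches $c\log c-c+1$, which is optimal among the decoders of
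Section~\ref{sec:optimal}. Without it, thresholding pursuit has the same exponent
as OMP, smaller by $(\sqrt c-1)^2$. The constant for uniform recovery then rises
from $2e$ to $2c_*=6.67\ldots$.

The results concern noiseless Gaussian measurements with $n/s\to\infty$, and the
sharp values for ITP-C and ITP-U are approached with small steps and slow
continuation. Theorem~\ref{thm:failure} covers every fixed multiple of $s$
columns, but not longer runs. Theorem~\ref{thm:optimal} bounds queries, and it
does not apply to algorithms that read the whole matrix. The corresponding
questions for proportional dimensions and for structured matrices are not
addressed here.

\begin{thebibliography}{99}\small

\bibitem{AC} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase
transitions, in Proc. FOCS, 2008.

\bibitem{FP} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein,
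and I. Zadik, The Franz--Parisi criterion and computational trade-offs in high
dimensional statistics, in Proc. NeurIPS, 2022.

\bibitem{BCTT} J. D. Blanchard, C. Cartis, J. Tanner, and A. Thompson, Phase
transitions for greedy sparse approximation algorithms, Appl. Comput. Harmon.
Anal., 30 (2011).

\bibitem{Bolthausen} E. Bolthausen, An iterative construction of solutions of the
TAP equations for the Sherrington--Kirkpatrick model, Comm. Math. Phys., 325
(2014).

\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, The
gradient complexity of linear regression, in Proc. COLT, 2020.

\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, The estimation error of
general first order methods, in Proc. COLT, 2020.

\bibitem{CDD} A. Cohen, W. Dahmen, and R. DeVore, Orthogonal matching pursuit
under the restricted isometry property, Constr. Approx., 45 (2017).

\bibitem{DT} D. L. Donoho and J. Tanner, Counting faces of randomly projected
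polytopes when the projection radically lowers dimension, J. Amer. Math. Soc., 22
(2009).

\bibitem{StOMP} D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, Sparse
solution of underdetermined systems of linear equations by stagewise orthogonal
matching pursuit, IEEE Trans. Inform. Theory, 58 (2012).

\bibitem{FR} A. K. Fletcher and S. Rangan, Orthogonal matching pursuit: A
Brownian motion analysis, IEEE Trans. Signal Process., 60 (2012).

\bibitem{Gluskin} E. D. Gluskin, Extremal properties of orthogonal
parallelepipeds and their applications to the geometry of Banach spaces, Math.
USSR-Sb., 64 (1989).

\bibitem{HWY} Y. Hu, H. Wang, and X. Yang, $\ell_{1-2}$ regularization for sparse
optimization: Consistency and global convergence, arXiv:2603.02682, 2026.

\bibitem{LY} Y. Lou and M. Yan, Fast L1--L2 minimization via a proximal operator,
J. Sci. Comput., 74 (2018).

\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, A second moment
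proof of the spread lemma, preprint, 2022.

\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, Tight query complexity
lower bounds for PCA via finite sample deformed Wigner law, in Proc. STOC, 2018.

\bibitem{Stojnic} M. Stojnic, Random linear systems with sparse solutions --
asymptotics and large deviations, arXiv:1612.06361, 2016.

\bibitem{TG} J. A. Tropp and A. C. Gilbert, Signal recovery from random
measurements via orthogonal matching pursuit, IEEE Trans. Inform. Theory, 53
(2007).

\bibitem{WDY} J. Wu, Z. Dong, and J.-F. Yin, Iterative thresholding pursuit with
continuation for $\ell_{1-2}$-regularized sparse recovery, arXiv:2606.05657,
2026.

\bibitem{XZ} L. Xiao and T. Zhang, A proximal-gradient homotopy method for the
sparse least-squares problem, SIAM J. Optim., 23 (2013).

\bibitem{YLHX} P. Yin, Y. Lou, Q. He, and J. Xin, Minimization of $\ell_{1-2}$
for compressed sensing, SIAM J. Sci. Comput., 37 (2015).

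\bibitem{Zhang} T. Zhang, Sparse recovery with orthogonal matching pursuit under
RIP, IEEE Trans. Inform. Theory, 57 (2011).

\end{thebibliography}
\end{document}
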